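# NEARLY LINEAR CONVERGENCE OF A NESTED LINE SEARCH METHOD TO GLOBAL SOLUTIONS OF SUBANALYTIC MULTIOBJECTIVE OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multiobjective optimization over a compact convex subset of $\mathbb R^n$. The objectives are continuous, and the data are globally subanalytic or, more generally, definable in a polynomially bounded o-minimal structure. We give a deterministic, parameter-free method made of nested line searches. It uses only projections and comparisons between values of a scalar merit function. After $k$ evaluations, its error with respect to the global minimum of this function is at most $A\exp(-ck^{1/n})$, where $A,c>0$ depend on the problem. If the initial point is not weak Pareto optimal, a bound of the same form holds for the distance to the Pareto optimal points that dominate it. The objectives may be nonsmooth and nonconvex, and the solutions may be degenerate of any order and nonisolated. No deterministic method using local information has such a rate on all $C^\infty$ functions.

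**Keywords.** Multiobjective optimization; Nested line search; Nearly linear convergence; O-minimal structure; Pareto optimality.

## 1. INTRODUCTION

A multiobjective optimization problem asks for a feasible point at which no objective can be improved without worsening another. Such points are called Pareto optimal. When the objectives are nonconvex, the usual algorithms guarantee only a first-order necessary condition, and they can approach it very slowly.

There are two main solution strategies. Scalarization replaces the objectives by one merit function [1], which must then be minimized globally. Descent methods, such as those of Fliege and Svaiter [2] and of Graña Drummond and Iusem [3], decrease all the objectives together.

Insisting on descent has two familiar costs: progress along thin curved valleys is slow, and the iterates can be caught at a local solution. The nonmonotone line searches of Grippo, Lampariello and Lucidi [4] and of Zhang and Hager [5] are meant to reduce these costs. With both aims in mind, Zhao, Jolaoso, Shehu and Yao [6] studied a multiobjective projected gradient method with exogenous step lengths and a nonmonotone line search. Their results concern the stationarity of accumulation points. For the monotone version, they obtain a weak Pareto optimal limit under pseudoconvexity, and they propose the nonsmooth case for future work. For nonmonotone methods on nonconvex problems with Hölder gradients, Pinheiro and Grapiglia [7] proved stationarity bounds that are polynomial in $1/\varepsilon$.

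This leaves open whether both aims can be reached together. Can a method built from line searches find a *global* solution in a number of evaluations polylogarithmic in $1/\varepsilon$, however degenerate the valleys leading to it?

Even for one objective, the known results need additional structure. The Kurdyka–Łojasiewicz theory gives convergence to a critical point, but only at a polynomial rate when the exponent exceeds $1/2$; see [8], and [9] for the Zhang–Hager rule. Davis, Drusvyatskiy and Jiang [10] obtained local nearly linear convergence for smooth functions with fourth-order growth, by exploiting a smooth ravine. Davis and Jiang [11] did so for nonsmooth functions with quadratic growth and a smooth substructure. Polylogarithmic bounds using only function values are known for convex [12] and star-convex [13] functions. The global partition methods of [14, 15] have rates of exponential type when the near-optimality dimension is zero, and polynomial guarantees otherwise. For a function analytic on a box, one can also minimize a polynomial interpolant of degree $O(\log(1/\varepsilon))$. That approach needs numerical values and loses its accuracy at a kink, such as the one in a maximum of two objectives.

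In this paper, we answer the question affirmatively, in each fixed dimension, for all continuous *tame* problems on compact convex sets. This class, defined in Section 2, contains the semialgebraic and globally subanalytic problems. We construct one method that finds an $\varepsilon$-optimal global solution of each such scalar problem with

$$O(\log^n(1/\varepsilon))$$

evaluations. It needs no derivatives and no knowledge of the optimal value or of any exponent. Applied to suitable merit functions, it approaches the Pareto optimal set at the same rate. To our knowledge, no such result was known even for a single Lipschitz semialgebraic objective.

The implied constant depends on the problem, and this is unavoidable (Remark 4.1). The method retains the projections, exogenous step lengths and temporary increases of [6], but it searches along coordinates instead of gradients.

Nesting one-dimensional searches is classical [16], as is bracketing a minimum [17]. The difficulty is that the inner searches cannot be relied on to find global minima, since the slices may have arbitrarily narrow wells near a solution (Example 5.2). An inner search that finds these wells only by accident passes an irregular function to the outer search. We design a line search whose output always lies between two nearby members of a single tame family, and show that nesting preserves this property. The rate then follows from a purely qualitative convergence argument.

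Section 2 collects the definitions and the facts used about tame functions. Section 3 presents the algorithm and its comparison property. Section 4 contains the convergence theorems, Section 5 gives examples, and Section 6 concludes.

## 2. PRELIMINARIES

We write $|Z|$ for the Lebesgue measure of $Z\subseteq\mathbb R$, $\#Z$ for its cardinality, and $t_+=\max\{t,0\}$. A single point counts as an interval. For $u,v\in\mathbb R^m$, the relations $u\preceq v$ and $u\prec v$ mean componentwise $\le$ and $<$.

Let $C\subseteq\mathbb R^n$ be nonempty, compact and convex, with projection $P_C$. We assume that a cube containing $C$ is known. After translation and scaling, $C\subseteq[0,1)^n$. For a continuous map $F=(f_1,\dots,f_m)^\top:C\to\mathbb R^m$, consider

$$\min_{x\in C}F(x).\tag{2.1}$$

A point $\bar x\in C$ is *Pareto optimal* if no $x\in C$ satisfies $F(x)\preceq F(\bar x)$ and $F(x)\ne F(\bar x)$. It is *weak Pareto optimal* if no $x\in C$ satisfies $F(x)\prec F(\bar x)$.

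An *o-minimal structure* is a family of subsets of the spaces $\mathbb R^d$ with the following properties. It contains the semialgebraic sets and is closed under Boolean operations, products and coordinate projections. Its members in $\mathbb R$ are finite unions of intervals. The structure is *polynomially bounded* if every function $\mathbb R\to\mathbb R$ whose graph belongs to it grows at most polynomially at infinity.

We fix a polynomially bounded o-minimal structure and call its sets, and the functions whose graphs belong to it, **tame**. For a function that may equal $+\infty$, we require its domain and its finite part to be tame.

The globally subanalytic sets form such a structure [18]. It includes the continuous functions on a compact box that are obtained from analytic functions by finitely many sums, products, maxima, minima and roots.

Sets defined from tame sets by first-order formulas are tame. In particular, infima and limits of tame families are tame, and $P_C$ is tame when $C$ is. The next proposition is a standard consequence of the monotonicity and cell decomposition theorems [19, Chapter 3].

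**Proposition 2.1.**

(i) *If $G:U\times\mathbb R\to[0,+\infty]$ is tame, there is an integer $D$ with the following property. For each $u\in U$, one can remove at most $D$ points from $\mathbb R$ so that $G(u,\cdot)$ is monotone on each remaining interval. In particular, one-sided limits exist in $[0,+\infty]$.*

(ii) *If $\{Z_u\}$ is a tame family of bounded subsets of $\mathbb R$, then $u\mapsto|Z_u|$ is tame.*

Part (ii) holds because the sets $Z_u$ have a bounded number of components, whose endpoints are tame functions of $u$. Polynomial boundedness enters through the following facts.

**Proposition 2.2.** ([20, Proposition 5.2] and [18, 4.14])

(i) *Let $G:U\times(0,1)\to[0,+\infty)$ be tame. There is a finite set $\Lambda\subseteq\mathbb R$ such that, for each $u\in U$, either $G(u,s)=0$ for all small $s>0$, or $G(u,s)/s^q$ has a finite positive limit as $s\downarrow0$ for some $q\in\Lambda$.*

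(ii) *Let $g_1,g_2\ge0$ be continuous tame functions on a compact set, with $g_1^{-1}(0)\subseteq g_2^{-1}(0)$. Then $g_2\le Lg_1^\theta$ for some $L,\theta>0$.*

In (i), we call $q$ the *order* of $G(u,\cdot)$, and set $q=+\infty$ in the first alternative.

## 3. THE ALGORITHM

We first describe the method for a scalar function $f:C\to\mathbb R$. Merit functions for (2.1) are chosen at the end of Section 4. Put $\phi=f\circ P_C$.

The parameters are an integer $M\ge2$ and a tolerance $\delta\in(0,1)$. Set

$$N=M^2,\qquad \tau_j=(1-1/N)^j,\quad j=0,1,\dots.$$

Let $\lambda_j$ be the largest integer power of $2$ not exceeding $\tau_j/N$. The *cells of depth $j$* are the half-open dyadic intervals of length $\lambda_j$ in $[0,1)$. Each contains one or two cells of depth $j+1$, of which it is the *parent*. The *trial points* of a cell $Q$ of depth $j$ with left endpoint $y_Q$ are

$$T(Q)=\{y_Q+l\tau_j/N:\ l=-N,\dots,N-1\}.$$

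A line search returns several values, one for each degree of caution. A *table* is a nondecreasing sequence $(h(p))_{p\ge M}$ in $\mathbb R\cup\{+\infty\}$ with $h(p)=+\infty$ for $p>2N$. We call $p$ the *margin*.

Suppose that a table $h(z,\cdot)$ is available for each $z\in\mathbb R$. A cell $Q$ is a *$p$-bracket* if there are an integer $r\ge p$, a real number $w$, and intervals $I_1<I_2<I_3$ such that each of the sets

$$\{z\in I_1:h(z,r)>w\},\quad\{z\in I_2:h(z,r+p)\le w\},\quad\{z\in I_3:h(z,r)>w\}\tag{3.1}$$

contains at least $p$ points of $T(Q)$. This is the usual high–low–high pattern, with two safeguards. Each part must be seen at $p$ points, and the low part is judged with a larger margin than the high parts.

**Algorithm 3.1** (Line search).

**Step 1** Set $j=0$. Declare every cell of depth $0$ to be $p$-*admissible* for all $p\in\{M,\dots,2N\}$.

**Step 2** Obtain $h(z,\cdot)$ at the trial points of all $M$-admissible cells of depth $j$. If $\tau_{j+1}<\delta$, go to Step 4.

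**Step 3** Declare a cell of depth $j+1$ to be $p$-admissible if its parent is $p$-admissible and either $\tau_j>p/N$ or the parent is a $p$-bracket. Set $j:=j+1$ and return to Step 2.

**Step 4** For each $p$-admissible cell $Q$ of any depth, take the $p$-th smallest of the values $h(z,p)$, $z\in T(Q)$. Let $(\mathcal Sh)(p)$ be the least of these numbers. Return the table $\mathcal Sh$.

If $M\le p'\le p$, every $p$-bracket is a $p'$-bracket, and every $p$-admissible cell is $p'$-admissible. Hence Step 2 supplies all the values needed, and $\mathcal Sh$ is indeed a table.

We allow inexact evaluations. Fix $\sigma\in\{0,\delta\}$, and let $\tilde\phi$ be any function with $|\tilde\phi-\phi|\le\sigma/N$.

**Algorithm 3.2** (Nested search).

**Step 1** For $x\in\mathbb R^n$ and $M\le p\le2N$, define $h_n(x,p)=\tilde\phi(x)+p\sigma/N$. For $i=n,\dots,1$ and $x\in\mathbb R^{i-1}$, let $h_{i-1}(x,\cdot)$ be the result of Algorithm 3.1 applied to the tables $h_i((x,z),\cdot)$, $z\in\mathbb R$.

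**Step 2** Compute $h_0$ by this recursion.

**Step 3** Return $P_C(x)$, where $x$ has the least value of $\tilde\phi$ among the evaluated points.

**Remark 3.1.** For $\sigma=0$, the algorithm only compares values of $f$, and all evaluations of $f$ are at feasible points. The search is nonmonotone in a strong sense. Every change of an outer coordinate restarts the inner searches, and a low value seen at too few trial points is ignored in (3.1) and in Step 4. The use of many margins is related in spirit to the choice among many thresholds in reproducible learning [21].

For the analysis, assume that $C$ and $f$ are tame and that $f$ is continuous. Adding a constant to $f$ changes no decision, so we may suppose that $\min_Cf=0$.

We now introduce a continuous model of the line search. Let $H:\mathbb R\times(0,\infty)\to[0,+\infty]$ be tame and nondecreasing in its second variable. Put

$$\nu_{y,\tau}(Z)=\frac{|Z\cap[y-\tau,y+\tau)|}{\tau}.$$

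For $a>0$, call $(y,\tau)$ an *$a$-bracket* if there are $b\ge a$, $w\in\mathbb R$ and intervals $I_1<I_2<I_3$ such that each of the sets

$$\{z\in I_1:H(z,b)>w\},\quad\{z\in I_2:H(z,b+a)\le w\},\quad\{z\in I_3:H(z,b)>w\}\tag{3.2}$$

has $\nu_{y,\tau}$-measure at least $a$. Call $(y,t)\in[0,1)\times[\delta,1]$ *$a$-admissible* if $(y,\tau)$ is an $a$-bracket whenever $t<\tau\le\min\{a,1\}$. Define

$$(\mathcal T_\delta H)(a)=\inf\big\{w\in\mathbb R:\ \nu_{y,t}(\{H(\cdot,a)\le w\})\ge a\text{ for some $a$-admissible }(y,t)\big\},\tag{3.3}$$

with $\inf\emptyset=+\infty$.

Set $H_n(\delta,x,a)=\phi(x)+a\sigma$ for $0<a\le2$, and $H_n=+\infty$ for $a>2$. Then define

$$H_{i-1}(\delta,x,\cdot)=\mathcal T_\delta\big[(z,a)\mapsto H_i(\delta,(x,z),a)\big],\qquad i=n,\dots,1.\tag{3.4}$$

It is essential that these functions **do not depend on $M$**.

**Lemma 3.1.** *Each $H_i$ is tame in all its variables, nonnegative, and nondecreasing in $a$.*

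*Proof.* This is clear for $H_n$. By Proposition 2.1(ii), conditions (3.2) and (3.3) are first-order conditions on tame functions. So tameness passes from $H_i$ to $H_{i-1}$, as does nonnegativity.

If $0<a'<a$, an $a$-bracket is an $a'$-bracket with the same $b$, $w$ and intervals. Thus an $a$-admissible pair is $a'$-admissible. Every $w$ allowed in (3.3) for $a$ is therefore allowed for $a'$. ∎

Let $D\ge1$ be a common bound, given by Proposition 2.1(i), for the functions $z\mapsto H_i(\delta,(x,z),a)$, for all $i\ge1$ and both choices of $\sigma$. We call the removed points *break points*. For these functions, each set in (3.2), and each sublevel set in (3.3), is a union of at most $2D+1$ disjoint intervals.

**Lemma 3.2.** *Let $Q$ be a cell of depth $j$, let $y\in Q$, and let $\tau_{j+1}\le\tau\le\tau_j$. If $Z$ is a union of at most $2D+1$ disjoint intervals, then*

$$\big|\#(Z\cap T(Q))-N\nu_{y,\tau}(Z)\big|\le2D+7.$$

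*Proof.* Put $W_Q=[y_Q-\tau_j,y_Q+\tau_j)$ and $W=[y-\tau,y+\tau)$. Counting in each interval separately shows that $\#(Z\cap T(Q))$ differs from $N|Z\cap W_Q|/\tau_j$ by at most $2D+1$.

Corresponding endpoints of $W_Q$ and $W$ differ by at most $2\tau_j/N$. Replacing $W_Q$ by $W$ therefore costs at most $4$. Finally, replacing the denominator $\tau_j$ by $\tau$ costs at most $2N(1-\tau/\tau_j)\le2$. ∎

Define integers, independent of $M$ and $\delta$, by

$$d_n=1,\qquad d_{i-1}=2d_i+2D+7.$$

The following inequality is the basis of the analysis.

**Proposition 3.1.** *Let $M>d_0$. For $0\le i\le n$, $x\in\mathbb R^i$ and every integer $p\ge M$,*

$$H_i\Big(\delta,x,\frac{p-d_i}{N}\Big)\le h_i(x,p)\le H_i\Big(\delta,x,\frac{p+d_i}{N}\Big).\tag{3.5}$$

*Proof.* For $i=n$, this follows from $|\tilde\phi-\phi|\le\sigma/N$. Suppose that it holds for some $i\ge1$. Fix $x\in\mathbb R^{i-1}$ and abbreviate

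$$H(z,a)=H_i(\delta,(x,z),a),\quad h(z,p)=h_i((x,z),p),\quad d=d_i,\quad d'=d_{i-1}.$$

*Upper bound.* Put $a=(p+d')/N$. Let $w$ be allowed in (3.3) by an $a$-admissible pair $(y,t)$. If there is no such $w$, there is nothing to prove; otherwise $a\le2$, so $p\le2N$. Choose $j$ with $\tau_{j+1}<t\le\tau_j$. For $l\le j$, let $Q_l$ be the cell of depth $l$ containing $y$.

We claim that $Q_j$ is $p$-admissible. We have $\tau_j\ge\delta$. If $l<j$ and $\tau_l\le p/N$, then $(y,\tau_l)$ is an $a$-bracket, say with parameters $b$ and $w'$. Put $r=\lceil Nb\rceil+d\ge p$. Since $d'\ge2d+1$, the induction hypothesis gives, for all $z$,

$$h(z,r)\ge H(z,b),\qquad h(z,r+p)\le H\Big(z,\frac{r+p+d}{N}\Big)\le H(z,b+a).$$

So the three sets (3.2) at level $w'$ are contained in the corresponding sets (3.1). By Lemma 3.2, each contains at least $Na-2D-7\ge p$ trial points of $Q_l$. Thus $Q_l$ is a $p$-bracket, which proves the claim.

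Likewise, $\{H(\cdot,a)\le w\}$ contains at least $p$ trial points of $Q_j$, and $h(z,p)\le H(z,a)\le w$ at these points. Hence $(\mathcal Sh)(p)\le w$. Taking the infimum over $w$ gives the upper bound.

*Lower bound.* Put $a=(p-d')/N>0$, and suppose that $w=(\mathcal Sh)(p)$ is finite. Let $Q$ be a $p$-admissible cell, of depth $j$, at which this value is attained. Put $y=y_Q$ and $t=\tau_j$.

Let $t<\tau\le\min\{a,1\}$, and choose $l$ with $\tau_{l+1}<\tau\le\tau_l$. Then $l<j$ and $\tau_l\le a+1/N\le p/N$. So the ancestor of $Q$ at depth $l$ is a $p$-bracket, say with parameters $r$ and $w'$. For $b=(r+d)/N\ge a$, we have

$$H(z,b)\ge h(z,r),\qquad H(z,b+a)\le H\Big(z,\frac{r+p-d}{N}\Big)\le h(z,r+p).$$

Each set (3.2) at level $w'$ therefore contains at least $p$ trial points of that ancestor. By Lemma 3.2, its $\nu_{y,\tau}$-measure is at least $(p-2D-7)/N\ge a$. This shows that $(y,t)$ is $a$-admissible.

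Finally, $H(z,a)\le h(z,p)\le w$ at $p$ or more trial points of $Q$. Lemma 3.2 gives $\nu_{y,t}(\{H(\cdot,a)\le w\})\ge a$, and so $(\mathcal T_\delta H)(a)\le w$. ∎

## 4. CONVERGENCE ANALYSIS

We keep the assumptions and the normalization $\min_Cf=0$ of Section 3. We first bound the cost of a line search.

**Lemma 4.1.** *Let $M>d_0$. In every line search called by Algorithm 3.2, there are at most $20DN^2$ $M$-admissible cells at each depth. The search requests at most $60DN^4\ln(e/\delta)$ tables.*

*Proof.* Use the abbreviations of the preceding proof, and note that $M\ge2d$. Let $Q$ be an $M$-bracket of depth $j$, with parameters $r$ and $w$. Necessarily $r\le2N$. Put $b=(r+d)/N$. By (3.5),

$$h(z,r)\le H(z,b)\le h(z,r+M).$$

Hence there are trial points $z_1<z_2<z_3$ of $Q$ with

$$H(z_2,b)\le w<\min\{H(z_1,b),H(z_3,b)\}.$$

The interval $[z_1,z_3]$ must contain a break point of $H(\cdot,b)$.

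There are at most $2N$ possible values of $b$, and thus at most $2DN$ relevant break points. Since $\lambda_j>\tau_j/(2N)$, each is within distance $\tau_j$ of at most $4N+1$ left endpoints of cells of depth $j$. So there are at most $10DN^2$ $M$-brackets of depth $j$.

If $\tau_j>M/N$, the total number of cells of depth $j$ is at most $2NM\le10DN^2$. Every cell is the parent of at most two cells, and the first assertion follows. The second holds because each cell has $2N$ trial points and there are at most $1+N\ln(1/\delta)$ depths. ∎

Next we show that the continuous model converges. No quantitative estimate is needed at this stage.

**Proposition 4.1.** *There is $a_0>0$ such that $\lim_{\delta\downarrow0}H_0(\delta,a_0)=0$.*

*Proof.* Fix a minimizer $x^*\in C$ of $f$. For $\omega\in\{-1,1\}^i$ and a nonnegative tame function $G$ of $\xi=(\delta,x_1,\dots,x_i)$, define

$$\operatorname{Lim}_\omega G=\lim_{s_i\downarrow0}\cdots\lim_{s_1\downarrow0}\lim_{\delta\downarrow0}G(\delta,x_1^*+\omega_1s_1,\dots,x_i^*+\omega_is_i).$$

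The limit in $\delta$ is taken first. By Proposition 2.1(i), every successive limit exists in $[0,+\infty]$. It is tame in the remaining variables, including any extra parameters.

We will use two elementary properties.

**(a)** If $\operatorname{Lim}_\omega G<c$, then $\operatorname{Lim}_\omega\mathbf 1_{\{G\ge c\}}=0$, and similarly with both inequalities reversed. Indeed, the indicator is bounded by a continuous piecewise linear function of $G$, with values in $[0,1]$, that vanishes at $\operatorname{Lim}_\omega G$.

**(b)** Let $E(\xi)\subseteq[-1,1]$ be a tame family with $\operatorname{Lim}_\omega\mathbf 1_{E(\xi)}(s)=0$ for every $s$. Then $\operatorname{Lim}_\omega|E(\xi)|=0$. This follows by applying dominated convergence to each limit in turn.

We prove, for $i=n,n-1,\dots,0$, that there is $a_i>0$ with

$$\operatorname{Lim}_\omega H_i(\cdot,a)=0\qquad\text{for all }a\in(0,a_i],\ \omega\in\{-1,1\}^i.\tag{4.1}$$

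For $i=n$, this holds with $a_n=1$, because $\phi$ is continuous at $x^*$ and $\phi(x^*)=0$.

Assume (4.1) for some $i\ge1$. Fix $\omega\in\{-1,1\}^{i-1}$ and write $\xi=(\delta,x)$, with $x\in\mathbb R^{i-1}$. Set

$$G(\xi,s,b)=H_i(\delta,(x,x_i^*+s),b),\qquad K(s,b)=\operatorname{Lim}_\omega G(\cdot,s,b).$$

The function $K$ is tame. By (4.1), $K(s,b)\to0$ as $s\to0$ from either side, for every $b\in(0,a_i]$.

Let $q_\pm(b)\in(0,+\infty]$ be the order of $s\mapsto\min\{K(\pm s,b),1\}$. By Proposition 2.2(i), the pair $(q_+(b),q_-(b))$ takes only finitely many values. Choose

$$0<b_1<b_2\le a_i$$

with the same pair $(q_+,q_-)$. We treat the case $q:=q_+\ge q_-$; the other case is symmetric.

*Case 1: $q=+\infty$.* There is $s_0\in(0,1]$ such that $K(s,b_2)=0$ on $(0,s_0]$. Put $a=\min\{s_0,b_2,1/2\}$. For $\delta\le s_0$, the pair $(x_i^*,s_0)$ is $a$-admissible, since no bracket condition is required.

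Given $w>0$, let

$$E(\xi)=\{s\in(0,s_0]:G(\xi,s,b_2)\ge w\}.$$

If $|E(\xi)|\le s_0/2$, then (3.3) gives $H_{i-1}(\xi,a)\le w$. Thus, for $\delta\le s_0$,

$$\min\{H_{i-1}(\xi,a),1\}\le w+2|E(\xi)|/s_0.$$

By (a) and (b), $\operatorname{Lim}_\omega|E(\xi)|=0$. Since $w>0$ is arbitrary, $\operatorname{Lim}_\omega H_{i-1}(\cdot,a)=0$.

*Case 2: $q<+\infty$.* There are $c_1,c_2>0$ and $s_0\in(0,1]$ such that

$$K(s,b_1)>c_1|s|^q\quad(0<|s|\le s_0),\qquad K(s,b_2)<c_2s^q\quad(0<s\le s_0).\tag{4.2}$$

The power function used here is tame, because $s^q=\lim_{u\downarrow0}K(su,b_2)/K(u,b_2)$ for $s>0$. Choose $\gamma\in(0,1/2)$ with $c_2\gamma^q\le c_12^{-q}$, and put

$$a=\min\{\gamma/2,\ b_1,\ b_2-b_1,\ s_0\},\qquad w(\tau)=c_2(\gamma\tau)^q.$$

Let $E(\xi)$ consist of those $s$ with $0<|s|\le s_0$ at which an applicable inequality in (4.2) fails when $K$ is replaced by $G(\xi,\cdot,\cdot)$. Again $\operatorname{Lim}_\omega|E(\xi)|=0$.

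Fix $t\in(0,s_0]$, and suppose that $\delta\le t$ and $|E(\xi)|\le\gamma t/2$. For every $\tau\in[t,s_0]$ and $s\notin E(\xi)$, we have

$$\begin{aligned}
G(\xi,s,b_1+a)\le G(\xi,s,b_2)&\le w(\tau)&&\text{if }0<s\le\gamma\tau,\\
G(\xi,s,b_1)>c_1(\tau/2)^q&\ge w(\tau)&&\text{if }\tau/2\le|s|\le\tau.
\end{aligned}$$

After removal of $E(\xi)$, each of the intervals $[-\tau,-\tau/2]$, $(0,\gamma\tau]$ and $[\tau/2,\tau)$ still has measure at least $\gamma\tau/2\ge a\tau$. Hence $(x_i^*,\tau)$ is an $a$-bracket, with $b=b_1$ and level $w(\tau)$.

As $a\le s_0$, the pair $(x_i^*,t)$ is $a$-admissible. The first inequality above, with $\tau=t$, together with $a\le b_2$, then gives $H_{i-1}(\xi,a)\le w(t)$. Consequently, for all $\xi$ with $\delta\le t$,

$$\min\{H_{i-1}(\xi,a),1\}\le w(t)+\frac{2|E(\xi)|}{\gamma t}.$$

Apply $\operatorname{Lim}_\omega$, and then let $t\downarrow0$. Since $a$ does not depend on $t$, we obtain $\operatorname{Lim}_\omega H_{i-1}(\cdot,a)=0$.

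Let $a_{i-1}$ be the least of the numbers $a$ obtained for the finitely many $\omega$. Monotonicity in $a$ gives (4.1) for $i-1$. The case $i=0$ is the assertion. ∎

We can now prove the main estimate. Write $f^*=\min_Cf$.

**Theorem 4.1.** *Let $C\subseteq[0,1)^n$ be nonempty, compact, convex and tame, and let $f:C\to\mathbb R$ be continuous and tame. There are positive constants $M_0,D,A,q$, depending only on $f$ and $C$, with the following property. For all $M\ge M_0$, $\delta\in(0,1)$ and $\sigma\in\{0,\delta\}$, Algorithm 3.2 makes at most*

$$\big(60DM^8\ln(e/\delta)\big)^n$$

*evaluations and returns a point $\hat x\in C$ with*

$$f(\hat x)-f^*\le A\delta^q.$$

*Proof.* Normalize $f^*=0$. It suffices to treat the two choices of $\sigma$ separately. Take $a_0$ from Proposition 4.1 and an integer $M_0>\max\{d_0,2/a_0\}$. The bound on evaluations follows by applying Lemma 4.1 at each of the $n$ levels.

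The function $\delta\mapsto\min\{H_0(\delta,a_0),1\}$ is tame and tends to zero. By Proposition 2.2(i), there are $A,q,\delta_0>0$ such that $H_0(\delta,a_0)\le A\delta^q$ for $\delta\le\delta_0$. Since $(M+d_0)/N\le2/M\le a_0$, Proposition 3.1 yields

$$h_0(M)\le H_0(\delta,a_0)\le A\delta^q.$$

By construction, $h_0(M)=\tilde\phi(x)+M\sigma/N$ for some evaluated point $x$. The choice of $\hat x$ therefore gives

$$f(\hat x)\le\tilde\phi(x)+\sigma/N\le h_0(M).$$

As $f$ is bounded on $C$, enlarging $A$ covers the case $\delta>\delta_0$. ∎

The unknown threshold $M_0$ can be removed by sharing the evaluations among all values of $M$, in the manner of Levin [22].

**Algorithm 4.1.**

**Step 1** Choose $x^0\in C$. For each $M\ge2$, let process $M$ run Algorithm 3.2 with $\sigma=0$ and $\delta=\exp(-2^r)$, successively for $r=0,1,2,\dots$.

**Step 2** In round $l=1,2,\dots$, advance by one evaluation each process $M$ for which $M^2$ divides $l$.

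**Step 3** After the $k$-th evaluation, let $x^k$ be a point with the least value of $f$ among $x^0$ and the feasible points evaluated so far.

**Theorem 4.2.** *Under the assumptions of Theorem 4.1, there are $A,c>0$, depending only on $f$ and $C$, such that Algorithm 4.1 satisfies*

$$f(x^k)-f^*+\operatorname{dist}\big(x^k,\operatorname*{argmin}_Cf\big)\le A\exp(-ck^{1/n})\qquad\text{for all }k.$$

*In particular, if the minimizer is unique, the whole sequence converges to it at this rate.*

*Proof.* The first $k$ rounds contain at most $k\sum_{M\ge2}M^{-2}<k$ evaluations. So process $M_0$ receives at least $\lfloor k/M_0^2\rfloor$ of the first $k$ evaluations.

By Theorem 4.1, its runs $0,\dots,r$ together need at most $B2^{rn}$ evaluations, for a constant $B$. For large $k$, it has therefore completed a run with $2^r\ge c'k^{1/n}$, where $c'>0$ is a constant. Thus

$$f(x^k)-f^*\le A\exp(-qc'k^{1/n}).$$

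Now apply Proposition 2.2(ii) to $f-f^*$ and the distance to $\operatorname{argmin}_Cf$. Adjusting the constants gives the stated bound for all $k$. ∎

**Remark 4.1.** The constants cannot be uniform, even among piecewise linear functions with four pieces. On $[0,1]$, locating the well of $\min\{0,|x-\theta|-\varepsilon\}$ takes $\Omega(1/\varepsilon)$ evaluations for the worst $\theta$. Theorem 4.2 gives the rate on each fixed problem, and it does not provide a certificate of optimality.

We return to (2.1). The first merit function is built from the Nash bargaining product [23] and needs no weights:

$$f^{\mathrm N}(x)=\max_{1\le l\le m}\big(f_l(x)-f_l(x^0)\big)_+-\prod_{l=1}^m\big(f_l(x^0)-f_l(x)\big)_+.$$

The second is the usual reference point function [1], for a vector $\rho\in\mathbb R^m$:

$$f^\rho(x)=\max_{1\le l\le m}\big(f_l(x)-\rho_l\big).$$

**Theorem 4.3.** *Let $C$ be as in Theorem 4.1, and let $F$ be continuous and tame. The constants $A,c>0$ below depend on $F$, $C$ and the chosen merit function.*

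(i) *Apply Algorithm 4.1 to $f^{\mathrm N}$. Then $F(x^k)\preceq F(x^0)$ for all $k$. If $x^0$ is not weak Pareto optimal, there is a nonempty compact set $S$ of Pareto optimal points, all satisfying $F(x)\prec F(x^0)$, such that*

$$\operatorname{dist}(x^k,S)\le A\exp(-ck^{1/n}).$$

*In particular, every accumulation point is then Pareto optimal.*

(ii) *Apply Algorithm 4.1 to $f^\rho$. The same bound holds for a nonempty compact set $S$ of weak Pareto optimal points. If $\rho=F(\bar x)+t(1,\dots,1)^\top$ for a Pareto optimal point $\bar x$ and some $t\in\mathbb R$, then*

$$\|F(x^k)-F(\bar x)\|\le A\exp(-ck^{1/n}).$$

*Proof.* Both merit functions are continuous and tame. In each case, let $S$ be the set of minimizers. Theorem 4.2 gives the distance bounds.

(i) If $f_l(x)>f_l(x^0)$ for some $l$, the product vanishes and $f^{\mathrm N}(x)>0$. Since $f^{\mathrm N}(x^k)\le f^{\mathrm N}(x^0)=0$, we get $F(x^k)\preceq F(x^0)$.

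If $x^0$ is not weak Pareto optimal, then $\min_Cf^{\mathrm N}<0$. All factors of the product are therefore positive on $S$. A point dominating some $x\in S$ would have a strictly larger product, and hence a smaller merit value. So every point of $S$ is Pareto optimal.

(ii) The relation $F(z)\prec F(x)$ implies $f^\rho(z)<f^\rho(x)$, so the points of $S$ are weak Pareto optimal. For the stated $\rho$, any $x\in S$ satisfies $f^\rho(x)\le f^\rho(\bar x)=-t$. Hence $F(x)\preceq F(\bar x)$, and thus $F(x)=F(\bar x)$. The last bound follows from Theorem 4.2 and Proposition 2.2(ii), applied to $f^\rho-\min_Cf^\rho$ and $\|F-F(\bar x)\|$. ∎

## 5. ILLUSTRATIONS

The examples in this section are worked out exactly; we report no numerical experiments. The first compares Theorem 4.3 with the methods of [6].

**Example 5.1.** Let $C=[-1,1]^2$ and

$$F(s,t)=(s+t^4/4,\ -s+t^4/4)^\top.$$

The Pareto optimal set is $\{t=0\}$. Consider any of the three algorithms in [6], with square summable parameters $\beta_k$. Start at $(0,t_0)\in C$, where $t_0>0$ and $t_0^2\sup_k\beta_k\le1/2$.

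At $(0,t_k)$, the search direction is $(0,-\beta_kt_k^3/\sqrt{1+t_k^6})$, and the accepted step factor is at most $1$. Hence

$$t_k\ge t_{k+1}\ge t_k(1-\beta_kt_k^2).$$

Since $(1-u)^{-2}\le1+6u$ on $[0,1/2]$, it follows that

$$t_k^{-2}\le t_0^{-2}+6\sum_{j<k}\beta_j=O(\sqrt k).$$

The distance to the Pareto optimal set is therefore at least a constant times $k^{-1/4}$, with or without the nonmonotone rule. Theorem 4.3 gives $O(\exp(-c\sqrt k))$.

The next example shows why the inner searches cannot be treated as exact minimizations.

**Example 5.2.** For $\theta\in[1,2]$, consider on $[-1/2,1/2]^2$ the Lipschitz semialgebraic function

$$f(s,t)=\min\{s^4+t^4,\ |t-\theta s|+s^8\}.$$

Its unique minimizer is the origin. For small $s>0$, the slice $f(s,\cdot)$ has minimum $s^8$, attained at $t=\theta s$. Outside an interval of length $O(s^4)$ around that point, the slice equals $s^4+t^4$, which does not depend on $\theta$.

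An evaluation outside this well excludes only a set of parameters $\theta$ of length $O(s^3)$. A fresh line search thus needs $\Omega(s^{-3})$ evaluations to find the well for the worst $\theta$, although it may hit the well by accident. Theorem 4.2 applies nevertheless, since its proof never requires a slice to be minimized globally.

Finally, a standard hidden-well construction shows that tameness cannot be replaced by smoothness.

**Example 5.3.** Consider any deterministic method on $[0,1]$ that chooses each point $x^{k+1}$ from the germs of $f$ at $x^1,\dots,x^k$. This permits the use of all derivatives. We construct $f\in C^\infty$ such that

$$\min_{j\le k}f(x^j)-\min f\ge k^{-\ln k}\qquad\text{for infinitely many }k.$$

Start with $g_0=0$, $I_0=[0,1]$ and $k_0=1$. Suppose that $g_{r-1}$ equals its minimum throughout the interval $I_{r-1}$. Choose an integer $k_r\ge\max\{2k_{r-1},4/|I_{r-1}|\}$. The first $k_r$ points generated on $g_{r-1}$ miss some closed interval $I_r'\subseteq I_{r-1}$ of length $k_r^{-2}$.

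Let $\chi_r$ be a rescaled copy of a fixed smooth bump with values in $[0,1]$, supported in $I_r'$ and equal to $1$ on its middle third $I_r$. Put

$$g_r=g_{r-1}-k_r^{-\ln k_r}\chi_r.$$

The $l$-th derivative of the new term is $O(k_r^{2l-\ln k_r})$, which is summable in $r$ for each $l$. Hence $g_r$ converges to a function $f\in C^\infty$.

Outside $I_r'$, we have $f=g_{r-1}$. So the first $k_r$ points generated on $f$ and on $g_{r-1}$ coincide. Their values are at least $\min g_{r-1}\ge\min f+k_r^{-\ln k_r}$, as required.

## 6. CONCLUSION

We have shown that one deterministic method, using only projections and comparisons, minimizes every continuous tame function globally over a compact convex tame set at the rate $\exp(-ck^{1/n})$. With suitable merit functions, it approaches Pareto optimal points of nonconvex and nonsmooth problems at the same rate. The order of degeneracy of the solutions affects the constants, but not the exponent $1/n$.

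The result is theoretical. Its constants depend on the problem and can be very large, and nesting restricts the method to small dimensions. We do not know whether the power $n$ in $\log^n(1/\varepsilon)$ can be lowered, or whether polynomial boundedness can be dropped for Lipschitz objectives.
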